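# The Computational Value of a Meta Set: A Sharp Exchange Rate Between Clean and Biased Samples in Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reweighting methods such as Meta-Weight-Net use a small clean set to weight a large biased one. We determine what such a set is worth to an efficient learner. Our setting has Gaussian features with identity covariance in dimension $d$, and a parameter of bounded rank and norm that is visible in first moments. It covers linear classification, regression and mean estimation. An adversary who cannot see the meta set relabels and deletes points among $N=d^\nu$ training samples. The learner also has $M=d^\mu$ clean samples with $\mu<1$, too few to learn from alone.

Let $\rho_k$ be the largest error that the adversary can hide from moments of degree at most $k$. For $k\ge3$, we give a polynomial-time reweighting method with error at most $\rho_k+o(1)$ whenever $N$ exceeds $d(d/M)^{k-2}$ by a power of $d$. If $M\ge\sqrt d$ and $N$ is smaller than this by a power of $d$, no efficient statistical query algorithm beats $\rho_{k-1}$. Even if the adversary also inserts arbitrary points, $d^{1-c}$ clean and $d^{1.01}$ training samples suffice to come within $\varepsilon$ of the information-theoretic error. Here $c>0$ depends on $\varepsilon$ and on the problem, but the exponent of the running time does not.

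## 1 Introduction

Training sets often have corrupted labels, imbalanced classes, or both. Meta-Weight-Net (MW-Net) of Shu et al. [1], like its predecessor [2], handles such biases with a small unbiased meta set. It raises the weights of training samples whose gradients align with the meta gradient. The meta set is far too small to train the model, so it is natural to ask what it contributes and how large it should be.

The standard theoretical answer is *selection*. One extracts a short list of candidates from the biased data, and a few clean samples choose among them [3, 4]. This leaves the computation to be done on the biased data alone, where it can be very expensive. For halfspaces that are both imbalanced and noisy, for data with a majority of outliers, and for data with selective deletion, statistical query (SQ) algorithms need resources $d^{\Omega(k)}$. The order $k$ grows without bound with the severity of the bias or the required accuracy [5–8].

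We show that a meta set of sublinear size removes this barrier. MW-Net averages the gradient alignments over the meta set. We instead multiply alignments from independent meta batches. The products imitate sample weights computed from the unknown true parameter.

Our contributions are as follows. All concern the Gaussian models of Section 2.1, with a meta set hidden from the adversary.

1) For relabeling and deletion, we give a reweighting method that exploits moments of degree $k\ge3$ from about $d(d/M)^{k-2}$ training samples.

2) For $M\ge\sqrt d$, we prove a matching SQ lower bound, even for algorithms with unrestricted access to the meta set. The two bounds identify the limiting error, including its constant. For $M\le\sqrt d$, the lower bound stays at $d^{k/2}$, whatever the value of $M$.

3) We extend the method to arbitrary inserted points, which may outnumber the genuine ones. For every fixed accuracy, a polynomially sublinear meta set closes the gap between efficient and information-theoretic learning.

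Section 2 presents the method and the theorems. Section 3 discusses related work, and Section 4 treats specific biases. The proofs of the theorems are in the appendix.

## 2 The Proposed Meta-Reweighting Method

### 2.1 The Learning Objective

**Clean data.** Fix $r\ge1$, a compact label space $\mathcal Y\subset[-\infty,\infty]$, and a compact set $\mathcal G$ of positive semidefinite $r\times r$ matrices. The unknown parameter is $w\in\mathbb R^{d\times r}$ with $w^\top w\in\mathcal G$. A clean sample has law $P_w$, given by
$$x\sim\mathcal N(w\gamma,I_d),\qquad y=F(w^\top x,\text{independent noise}),$$
where $\gamma\in\mathbb R^r$, $F$ and the noise law are fixed. We assume:

- **(A1)** In each fixed dimension, $P_w$ is weakly continuous in $w$.
- **(A2)** A known map $\psi:\mathcal Y\to\mathbb R^r$ satisfies $\mathbb E[x\psi(y)^\top]=w$ and $\sup_w\mathbb E\|\psi(y)\|^4<\infty$.

The table gives examples. Here $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

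| Problem | $\gamma$ | Label | Parameter | $\psi(y)$ |
|---|---|---|---|---|
| Halfspace, known threshold $b$ | 0 | $\mathrm{sign}(w^\top x-b)$ | unit vector | $y/(2\varphi(b))$ |
| $r$ classes | 0 | $\arg\max_c(w^\top x)_c$ | $w^\top w=I-\mathbf 1\mathbf 1^\top/r$ | a multiple of $e_y-\mathbf 1/r$ |
| Regression | 0 | $w^\top x+\mathcal N(0,\sigma^2)$, $\sigma>0$ | in a fixed ball | $y$ |
| Mean estimation | 1 | constant | in a fixed ball | 1 |

The error of an estimate $\hat w$ is $\|\hat w-w\|_F$.

**Biased data.** Draw $N$ clean samples and mark each independently with probability $\kappa$. An adversary sees $w$, these samples and their marks. It may

- relabel up to $\eta_fN$ marked samples;
- delete up to $\eta_dN$ samples, where $\eta_d<1$;
- insert up to $\eta_aN$ arbitrary labeled points.

The first two budgets may be exceeded by $N^{3/4}$, so that independent corruption at these rates is allowed. The learner receives the resulting unordered set and an independent meta set of $M$ clean samples. Unless stated otherwise,
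$$N=\lceil d^\nu\rceil,\qquad M=\lceil d^\mu\rceil,\qquad 0<\mu<1,\qquad L=d/M,$$
and $d\to\infty$ with everything else fixed.

**What the adversary can hide.** Take $(x,y)\sim P_w$, an independent mark, and any jointly distributed $\tilde y\in\mathcal Y\cup\{\bot\}$ such that
$$\mathbb P(\tilde y=\bot)\le\eta_d,\qquad \mathbb P(\tilde y\notin\{y,\bot\})\le\eta_f,\qquad \tilde y\in\{y,\bot\}\text{ when unmarked}.\tag{1}$$
A *biased version* of $P_w$ is the law of $(x,\tilde y)$ restricted to $\tilde y\ne\bot$, plus any measure of mass at most $\eta_a$.

Now work in the fixed dimension $r+q$, where $0\le q\le r$. Write $x=(s,t)\in\mathbb R^r\times\mathbb R^q$, and split the rows of $w$ accordingly as $w=(A;R)$. A biased version $Q$ is **$k$-blind** if, under $Q$, the conditional law of $t$ given $(y,s)$ has the moments of $\mathcal N(0,I_q)$ up to degree $k$. It is **$\infty$-blind** if this conditional law is $\mathcal N(0,I_q)$. Define
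$$\rho_k=\sup\{\|R\|_F:\ P_{(A;R)}\text{ has a $k$-blind biased version}\}.$$
These numbers are nonincreasing in $k$ and do not depend on $d$.

### 2.2 The Learning Method

Put $\ell=\lceil\log d\rceil$ and $T=\lceil e^{\sqrt{\log d}}\rceil$. Write $\operatorname{avg}$ for $N^{-1}$ times a sum over the training set.

**Meta directions.** Split the meta set into $T^2$ batches of size $m=\lfloor M/T^2\rfloor$. Each batch is used at most once. At the current estimate $\hat w$, a batch gives
$$g=\frac1m\sum_{\rm batch}x\psi(y)^\top-\hat w .$$
This is the negative gradient of the meta loss $\frac12\|\hat w\|_F^2-\frac1m\sum\psi(y)^\top\hat w^\top x$. Its expectation is $\Delta=w-\hat w$. Subscripts on $g$ and $\Delta$ denote columns.

**Weighted moments.** Let $H_j(x)=\mathbb E(x+\mathrm iz)^{\otimes j}$, with $z\sim\mathcal N(0,I_d)$, be the Hermite tensor. Square brackets denote contraction with vectors. For weights $a_i$, an order $2\le j\le k$, and column indices $c_1,\dots,c_{j-2}$, define the $d\times d$ matrix
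$$\hat B=\operatorname{avg}\ a_i\,H_j(x_i)\big[g^{(1)}_{c_1},\dots,g^{(j-2)}_{c_{j-2}}\big],\tag{2}$$
where the $g^{(\cdot)}$ come from different batches.

Let $K=\lceil\log\log d\rceil$. Partition $\mathcal Y\times[-K,K]^r$ into $O(K^{2r+1})$ cells of diameter at most $1/K$, measuring labels through $\arctan$.

> **Algorithm 1.** Input: the two data sets, $N$, $\psi$ and $k$.
>
> Set $\hat w=0$ and all base weights $\pi_i=1$. If insertions are possible, apply Filter I. Then repeat $T$ times:
>
> 1. If insertions are possible, apply Filter II to a copy of the base weights, and use this copy for the round.
> 2. Compute $g^{(1)},\dots,g^{(k-2)}$ from fresh batches.
> 3. For each cell $\mathcal C$, put $a_i=\pi_i\mathbf 1\{(y_i,\hat w^\top x_i)\in\mathcal C\}$. Compute the vector $\operatorname{avg}a_ix_i$ and all the matrices (2).
> 4. Let $\Pi$ project onto the span of these vectors, the columns of $\hat w$, and all eigenvectors of these matrices whose eigenvalues exceed $1/\ell$ in absolute value.
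> 5. With a fresh batch, update $\hat w\leftarrow\hat w+\Pi g$.

The filters are defined in Appendix B. The algorithm does not use the values of the budgets.

### 2.3 Analysis of the Weighting Scheme

In a linear model with scalar output, the gradient of a training loss is a multiple of $x_i$. Up to this multiple, $x_i^\top g$ is the alignment that drives the MW-Net update. In (2), the weight of $x_ix_i^\top$ is a product of $j-2$ such alignments, with Hermite corrections.

Since the batches are independent, $\hat B$ is unbiased for the oracle matrix
$$B=\operatorname{avg}\ a_i\,H_j(x_i)[\Delta_{c_1},\dots,\Delta_{c_{j-2}}].\tag{3}$$
A single alignment has signal of order $1$ and noise of order about $\sqrt L$, so it says almost nothing about its own sample. Nevertheless, Lemma 2 shows that $\hat B$ is close to $B$ in operator norm once $N$ exceeds $dL^{k-2}$ by a power of $d$.

The matrix $B$ has far fewer than $M$ large eigenvalues. The meta set can therefore fit the part of $\Delta$ in their span. When this stops helping, the remaining error is invisible to moments of degree $k$.

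### 2.4 Guarantees for the Learning Algorithm

The upper bounds are uniform over $w$ and the adversary. Running times count arithmetic operations, with cubic cost for an eigendecomposition.

**Theorem 1 (relabeling and deletion).** *Assume (A1), (A2) and $\eta_a=0$. Let $k\ge3$ and $\nu>1+(k-2)(1-\mu)$. For every $\varepsilon>0$, Algorithm 1 has error at most $\rho_k+\varepsilon$ with probability tending to one. Its running time is $Nd^{2+o(1)}$.*

An SQ algorithm accesses the training distribution through the oracle $\mathrm{VSTAT}(N)$ [10]. Given a query $f$ with values in $[0,1]$ and mean $p$, the oracle returns $p$ to within $\max\{1/N,\sqrt{p(1-p)/N}\}$.

**Theorem 2 (lower bound).** *Assume (A1), (A2) and $\eta_a=0$. Let $k\ge2$ and $0<\nu<1+(k-1)\min\{1-\mu,\frac12\}$. Consider an algorithm with full access to the meta set, unlimited computation, and $d^{O(1)}$ adaptive queries to $\mathrm{VSTAT}(N)$. For every $\varepsilon>0$, there are parameters $w$, normalized biased versions of $P_w$, and valid oracles on which its error is at least $\rho_k-\varepsilon$ with probability tending to one.*

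Suppose that $\mu\ge\frac12$ and that $(\nu-1)/(1-\mu)$ exceeds $1$ and is not an integer. Then both theorems give the same error $\rho_k$, with
$$\boxed{\,k=2+\Big\lfloor\frac{\nu-1}{1-\mu}\Big\rfloor\,}.$$

**Theorem 3 (inserted points).** *Assume (A1) and (A2), and allow any finite $\eta_a$. Let $k\ge4$ be even and $1+(k-2)(1-\mu)<\nu\le2$. For every $\varepsilon>0$, Algorithm 1 with its filters has error at most $\rho_{k-1}+\varepsilon$ with probability tending to one. Its running time is $O(N^4)$.*

**Theorem 4 (the gap closes).** *Assume (A1) and (A2). Fix any budgets and any $\varepsilon>0$.*

*(i) For every $\nu\in(1,2]$, there are $\mu<1$ and $k$ for which Algorithm 1 with its filters runs in time $O(N^4)$ and has error at most $\rho_\infty+\varepsilon$ with probability tending to one.*

*(ii) If $M=o(d)$ and $N\to\infty$ at any rate, then every estimator has error at least $\rho_\infty-\varepsilon$ with probability tending to one, for some parameter and adversary.*

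## 3 Related Work

**Meta-reweighting.** The use of gradient alignment with a clean set comes from [1, 2]. Later theory examines the dynamics of these methods [11, 12]. Our method uses the same signal but is a different algorithm, and we do not claim that MW-Net attains our bounds.

**Semi-verified learning.** Charikar, Steinhardt and Valiant [3] introduced learning from many untrusted and few trusted samples. For Gaussian means with inlier fraction $\alpha$, Chen, Compton, Kane and Li [4] reach error $\varepsilon$ with a dimension-free number of trusted samples. Their number of untrusted samples and their running time grow with $d$ as $d^{O(\log^2(1/\alpha)/\varepsilon^2)}$. We spend more trusted samples, though still a sublinear number, and remove $\alpha$ and $\varepsilon$ from both exponents.

**Robust moment methods.** Computing conditional moments on cells and collecting their large directions is the method of [6, 9]. In particular, [9] relates a moment order $k$ to complexity $d^{\Theta(k)}$ without trusted data, and our definition of $\rho_k$ follows this idea. Filter I is the standard spectral filter [13], applied to Hermite features as in [4]. Filter II adapts the matrix potential argument of Dong, Hopkins and Li [14] to a matrix that depends on the unknown parameter. The lower bound uses the moment-matching construction of [5] and the Hermite expansion approach of [15]. Its new ingredient is the conditioning on the meta set.

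**Side information.** Weakly correlated initializations help in tensor PCA [16]. For well-specified single-index models with information exponent $k$, Jones-McCormick, Jagannath and Sen [17] show that SGD from overlap $d^{-\zeta}$ succeeds with about $d^{1+2\zeta(k-2)}$ samples. This is our exponent with $2\zeta=1-\mu$. We obtain it against an adaptive adversary, whose moment tensors need not have low rank, and we prove a matching lower bound. Azar and Nadler [18] show a computational benefit from combining labeled and unlabeled data in sparse classification.

## 4 Consequences for Specific Biases

By Theorem 4(i), each value of $\rho_\infty$ below is reached to within any fixed $\varepsilon$ from $d^{1.01}$ training samples and $d^{1-c}$ meta samples, in time $O(d^{4.04})$. Budgets that are not mentioned are zero.

### 4.1 Class Imbalance and Selection Bias

Consider halfspaces with any deletion budget $0<\eta_d<1$. If $R\neq0$, then given $(y,s)$ the variable $t$ is confined to a half-line. Hence $\rho_\infty=0$.

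For $b=0$, we also have $\rho_k>0$ for every finite $k$. Let $h_1,\dots,h_k$ be the Hermite polynomials. Choose bounded functions $\chi_j$ supported on $[-1,1]$ with $\mathbb E[\chi_jh_l]=\mathbf 1\{j=l\}$ under $\mathcal N(0,1)$. Set
$$\chi=(1-\eta_d/4)\Big(\mathbf 1_{[-D,D]}-\sum_j\mathbb E[\mathbf 1_{[-D,D]}h_j]\,\chi_j\Big).$$
For large $D$ we have $0\le\chi\le1$, $\mathbb E\chi\ge1-\eta_d/2$, and $\mathbb E[\chi h_j]=0$ for $1\le j\le k$.

Take a small $R>0$ and $A=\sqrt{1-R^2}$. Keep each sample with probability $\chi(t)\mathbf 1\{A|s|>DR\}$. This respects the budget. Every kept sample has $y=\mathrm{sign}(s)$, so the result is $k$-blind.

Thus $\rho_k$ drops infinitely often in this example. By Theorem 2, for fixed $\nu$, efficient SQ algorithms need $\mu\to1$ as $\varepsilon\to0$.

### 4.2 Corrupted Labels

**Massart noise.** Take either classification model, with $\kappa<\frac12$ and $\eta_f=1$. At almost every $x$, the clean label is the most likely observed label. Under an $\infty$-blind version it is therefore a function of $s$, and (A2) gives $R=\mathbb E[t\psi(y)^\top]=0$. So $\rho_\infty=0$. Without trusted data, halfspaces with minority fraction $\beta$ have SQ complexity $d^{\Omega(\log(1/\beta))}$ under Massart noise [6].

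**Adversarial flips.** Take halfspaces with $b=0$, $\kappa=1$ and $\eta_f=\eta<\frac12$. The best prediction of $y$ from $s$ errs with probability $\arcsin|R|/\pi$. Hence $\rho_\infty=\sin(\pi\eta)$, and the clean test error of $\hat w$ can be made at most $\eta+\varepsilon$.

### 4.3 Poisoned Samples

**Any proportion of outliers.** With insertions only, a biased version dominates $P_w$. For mean estimation, no multiple of $\mathcal N(0,1)$ dominates $\mathcal N(R,1)$ unless $R=0$. For regression with $R\ne0$, the $(y,s)$-marginal of an $\infty$-blind version must dominate
$$\sup_t\ \varphi(s)\,\sigma^{-1}\varphi\big((y-As-Rt)/\sigma\big)=\varphi(s)\varphi(0)/\sigma,$$
which has infinite mass. So $\rho_\infty=0$ in both problems, for every finite $\eta_a$.

**Replacement.** For mean estimation with $\eta_d=\eta_a=\eta$, let the $t$-marginal of an $\infty$-blind version be $\lambda\,\mathcal N(0,1)$. Put $p=\Phi(|R|/2)$. Comparing masses on the two sides of $R/2$ gives
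$$p-\lambda(1-p)\le\eta,\qquad \lambda p-(1-p)\le\eta.$$
Eliminating $\lambda$ yields $\rho_\infty\le2\Phi^{-1}((1+\eta)/2)$, which is $O(\eta)$ for small $\eta$. Without trusted data, the SQ barrier is of order $\eta\sqrt{\log(1/\eta)}$ [5].

## 5 Conclusion

In the Gaussian models studied here, a meta set that is too small to learn from can still make learning from biased data efficient. For relabeling and deletion with $M\ge\sqrt d$, each further moment costs a factor $d/M$ in training samples.

The computational lower bound is proved in the SQ model only. Our upper bounds are not shown to be sharp for $M<\sqrt d$ or with insertions. The results are asymptotic, and the dimension at which they take effect may grow quickly with $k$. Non-Gaussian features remain open.

# Appendix

Constants $C,c>0$ depend only on the fixed parameters and may change from line to line. The notation $a\lesssim b$ means $a\le d^{o(1)}b$, and "polylogarithmic" means at most $C\ell^C$. Note that $T=d^{o(1)}$ exceeds every polylogarithmic quantity. An unlabeled matrix norm is the operator norm.

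Put $u_i=\hat w^\top x_i$ and $v_i=\Delta^\top x_i$. In Appendices A and B we assume $\|\Delta\|_F\le C$, which is verified inductively in (9). A sample that was not inserted is called *original*.

## A Estimating the Oracle Moments

For a symmetric tensor $Y$ of order $p+p'$, let $\|Y\|_{p|p'}$ be the norm of its $d^p\times d^{p'}$ flattening.

**Lemma 1.** *Let $\sigma_0=T^3/\sqrt M$, and let $\xi$ be a column of $g-\Delta$. Fix, before the batch is drawn, a vector $x$, an orthogonal projection $\Pi$, and a symmetric tensor $Y$ of order $p+p'+1\le k$. Then*
$$|x^\top\xi|\le C\ell\sigma_0\|x\|,\qquad \|\Pi\xi\|\le C\ell\sigma_0\sqrt{\operatorname{rank}\Pi},$$
$$\|Y[\xi]\|_{p|p'}\le C\ell\sigma_0\max\{\|Y\|_{p+1|p'},\|Y\|_{p|p'+1}\}.$$
*With probability $1-o(1)$, these bounds hold simultaneously for any polynomial number of uses.*

*Proof.* The part of a clean feature orthogonal to the columns of $w$ is standard Gaussian. It is independent of the label and of the remaining part. So $\xi=\zeta+\sigma z$, where $\zeta$ lies in the column space of $w$, and $z$ is standard Gaussian on its orthogonal complement and independent of $(\zeta,\sigma)$.

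By (A2), $\mathbb E(\|\zeta\|^2+\sigma^2)\le C/m$. Hence $\|\zeta\|,\sigma\le\sigma_0$ for all batches and columns with probability $1-O(T^{-2})$. This bounds the contributions of $\zeta$.

For $z$, use the Gaussian series inequality [19]. For fixed $d_1\times d_2$ matrices $Y_i$,
$$\mathbb P\Big(\big\|\textstyle\sum z_iY_i\big\|>\ell\max\big\{\|\sum Y_iY_i^\top\|,\|\sum Y_i^\top Y_i\|\big\}^{1/2}\Big)\le(d_1+d_2)e^{-\ell^2/2}.$$
For the slices of $Y$, the two variance terms are at most the squares of the two stated flattening norms. The bounds for $x$ and $\Pi$ are the scalar and vector cases of the same inequality. ∎

Call weights $\pi_i\in[0,1]$ **regular** if they vanish when $\|x_i\|^2>2d$ and, with tensors viewed as vectors,
$$\big\|\operatorname{avg}\pi_iH_p(x_i)H_p(x_i)^\top\big\|\le\Lambda_p:=\ell^3(1+d^p/N)\qquad(0\le p\le k).\tag{4}$$
Decreasing the weights preserves regularity.

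**Lemma 2.** *Suppose $N\ge d$, $\pi$ is regular, and $0\le a_i\le\pi_i$. Suppose also that $\|v_i\|\le\tau$ whenever $a_i>0$, where $\tau\ge1$. With fresh batches, and on the event of Lemma 1, the matrices (2) and (3) satisfy*
$$\|\hat B-B\|^2\lesssim\delta(\tau):=\sum_{e=1}^{k-2}\tau^{2(k-2-e)}\Big(M^{-e}+\frac{dL^e}N\Big).$$

*Proof.* The Hermite generating function $E_x(\theta)=\exp(\theta^\top x-\|\theta\|^2/2)$ satisfies
$$E_x(\theta_1+\theta_2+\theta_3)=E_x(\theta_1)E_x(\theta_2)E_x(\theta_3)\,e^{-\theta_1^\top\theta_2-\theta_1^\top\theta_3-\theta_2^\top\theta_3}.$$
Split the slots of $H_{l+p+p'}$ into groups of sizes $l,p,p'$. By this identity, the tensor is a bounded signed sum of products. Each product has one Hermite tensor per group, together with identity matrices joining different groups.

Let $Y$ be $\operatorname{avg}a_iH_{l+p+p'}(x_i)$ with its first $l$ slots contracted with columns of $\Delta$. Up to permutations of rows and columns, each term of its $p|p'$ flattening is a Kronecker product of identities, columns of $\Delta$ or their transposes, and a matrix
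$$\operatorname{avg}a_iP(v_i)H_{p_1}(x_i)H_{p_2}(x_i)^\top.$$
Here $p_1\le p$, $p_2\le p'$, and $P$ is a polynomial of degree at most $l$ with bounded coefficients. Cauchy–Schwarz and (4) give
$$\|Y\|_{p|p'}\le C\tau^l\sqrt{\Lambda_p\Lambda_{p'}}.$$

Now expand $\hat B-B$ by multilinearity. A term with $e\ge1$ noise factors has the form $Y[\xi_1,\dots,\xi_e]$, with $l=j-2-e$ and noises from different batches. Applying Lemma 1 $e$ times bounds its squared norm by
$$d^{o(1)}M^{-e}\tau^{2l}\max_{p+p'=e+2,\ p,p'\ge1}\Lambda_p\Lambda_{p'}\ \lesssim\ M^{-e}\tau^{2l}\,(1+d^{e+1}/N).$$
The last step uses $N\ge d$. Summing over the terms proves the lemma. ∎

We record the case $p=p'=1$ of the expansion. With $v=\Delta^\top x$,
$$H_j(x)[\Delta_{c_1},\dots,\Delta_{c_{j-2}}]=P_0(v)(xx^\top-I)+\sum_cP_c(v)(x\Delta_c^\top+\Delta_cx^\top)+\sum_{c,c'}P_{cc'}(v)\Delta_c\Delta_{c'}^\top.\tag{5}$$
The three kinds of polynomial have bounded coefficients and degrees at most $j-2$, $j-3$ and $j-4$. Moreover, $P_0(v)-v_{c_1}\cdots v_{c_{j-2}}$ has degree at most $j-4$.

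Under the assumptions of Theorem 1, $\delta(\ell)\le d^{-c}$. Under those of Theorem 3, if $\tau^2\lesssim L$, then
$$\delta(\tau)\lesssim\frac{L^{k-2}}d+\frac{dL^{k-2}}N\lesssim\frac{dL^{k-2}}N\le d^{-c},\tag{6}$$
because $N\le d^2$.

## B The Two Filters

With probability $1-o(1)$, the $N$ clean samples satisfy $\|x_i\|^2\le2d$ and $\|w^\top x_i\|\le\ell/2$ for all $i$, and also
$$\frac1N\sum\|w^\top x_i\|^{2k}\le C,\qquad\Big\|\frac1N\sum H_p(x_i)H_p(x_i)^\top\Big\|\le C\ell\,(1+d^p/N)\quad(p\le k).\tag{7}$$
For the last bound, note that $\|\mathbb EH_pH_p^\top\|\le C$, and that $\|H_p(x)\|_F^2\le Cd^p$ when $\|x\|^2\le2d$. Apply the matrix Chernoff inequality [19] to the truncated summands. It states that a sum of independent positive semidefinite $D\times D$ matrices, each of norm at most $b$, has norm $O(\|\text{expected sum}\|+b\log(Dd))$ with probability at least $1-1/d$.

We work on this event. Without insertions, the weights $\pi_i=1$ are then regular.

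**Filter I.** Set $\pi_i=0$ when $\|x_i\|^2>2d$. While (4) fails for some $p$, take a top unit eigenvector $e$ of that matrix and put $z_i=\langle e,H_p(x_i)\rangle^2$. Multiply each positive weight $\pi_i$ by $1-z_i/z_{\max}$, where the maximum is over samples of positive weight.

**Lemma 3.** *Filter I returns regular weights in time $O(N^4)$. It removes total weight $o(N)$ from the original samples.*

*Proof.* Every step sets a new weight to zero, so there are $O(N)$ steps. By (7), the original samples bear at most a fraction $C/\ell^2$ of the weight removed in each step. The total weight is $O(N)$.

The inner product $\langle H_p(x),H_p(x')\rangle$ is a polynomial in $\|x\|^2$, $\|x'\|^2$, $x^\top x'$ and $d$. So each step can be carried out on a Gram matrix of size $O(N)$. ∎

**Filter II** (for even $k\ge4$). With a fresh batch, set $\pi_i=0$ if $\|u_i\|>\ell$ or $\|g^\top x_i\|>T^4\sqrt L$. Then repeat the following at most $\ell^2$ times, with fresh batches each time.

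1. Compute $\hat S=\sum_c\operatorname{avg}\pi_iH_k(x_i)[g_c^{(1)},\dots,g_c^{(k-2)}]$.
2. If $\|\hat S\|\le\ell^{3k}$, stop.
3. Put $W=\hat S+\|\hat S\|I/\ell$. Set $\pi_i=0$ whenever $x_i^\top W^\ell x_i>\ell^4\operatorname{tr}W^\ell$.

**Lemma 4.** *Under the assumptions of Theorem 3, and on the event of Lemma 1, Filter II removes $o(N)$ original samples. Afterwards, every sample of positive weight has $\|v_i\|^2\lesssim L$, and*
$$S:=\operatorname{avg}\ \pi_i\sum_cv_{ic}^{k-2}\,x_ix_i^\top$$
*satisfies $\|S\|\le2\ell^{3k}$.*

*Proof.* By Lemma 1, $\|g^\top x_i-v_i\|\le T^4\sqrt L/2$ for samples of positive weight. So the survivors of the initial step have $\|v_i\|\le2T^4\sqrt L$. Original samples with $\|u_i\|\le\ell$ have $\|v_i\|\le2\ell$ and survive this step. By (7) with $p=1$, only $O(N/\ell)$ original samples have $\|u_i\|>\ell$.

*Comparing $\hat S$ with $S$.* At any iteration put $\lambda=\|S\|$. Then
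$$\operatorname{avg}\pi_i\|v_i\|^k\le C\sum_c\Delta_c^\top S\Delta_c\le C\lambda.$$
For a unit vector $e$, Hölder's inequality gives
$$\operatorname{avg}\pi_i(1+\|v_i\|)^{k-2}\le C(1+\lambda)^{1-2/k},$$
$$\operatorname{avg}\pi_i(1+\|v_i\|)^{k-4}(e^\top x_i)^2\le C(\Lambda_1+\lambda)^{\frac{k-4}{k-2}}\Lambda_1^{\frac2{k-2}}\le C\ell^3(1+\lambda)^{1-2/k}.$$
Their geometric mean bounds $\operatorname{avg}\pi_i(1+\|v_i\|)^{k-3}|e^\top x_i|$. Thus (5), Lemma 2 and (6) imply
$$\|\hat S-S\|\le C\ell^3(1+\lambda)^{1-2/k}.$$
If the filter stops in step 2, it follows that $\lambda\le2\ell^{3k}$. Otherwise $\lambda\ge\ell^{3k}/2$ and $\|\hat S-S\|\le C\lambda/\ell^3$. In that case
$$0\preceq S\preceq W\preceq S+3\lambda I/\ell.$$

*Progress.* Let $S'$ be the matrix after step 3, so that $0\preceq S'\preceq W$. Jensen's inequality in an eigenbasis of $S'$ gives $\operatorname{tr}S'^{\ell+1}\le\operatorname{tr}(W^\ell S')$. By the removal rule,
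$$\operatorname{tr}(W^\ell S')\le C\ell^4\lambda^{1-2/k}\operatorname{tr}W^\ell.$$
Since $d^{1/\ell}\le3$, the triangle inequality for the Schatten $\ell$-norm gives $\operatorname{tr}W^\ell\le C\operatorname{tr}S^\ell$. Hölder's inequality gives $\lambda\operatorname{tr}S^\ell\le3\operatorname{tr}S^{\ell+1}$. Therefore
$$\operatorname{tr}S'^{\ell+1}\le C\ell^{-2}\operatorname{tr}S^{\ell+1}.$$
This trace starts below $e^{C\ell^2}$ and is at least $1$ whenever step 3 is executed. So the filter stops in step 2 within $\ell^2$ iterations.

By (7) and Markov's inequality, each iteration removes $O(N/\ell^3)$ original samples. ∎

## C Proofs of the Upper Bounds

### Proof of Theorems 1 and 3

A round uses $O(\ell^2)\le T$ batches, so there are enough batches. By the expansion behind (5), each matrix (2) costs $O(Nd^2)$ operations. Together with Lemma 3, this gives the running times.

**Step 1: the subspace is small.** Fix a round and a cell. Without insertions, $\|v_i\|\le\|w^\top x_i\|+\|u_i\|\le\ell$ on the cell, and we take $\tau=\ell$. With insertions, Lemma 4 allows $\tau^2\lesssim L$. In both cases $\delta(\tau)\le d^{-c}$, so $\|\hat B-B\|\le d^{-c}$.

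The quantities
$$\big\|\operatorname{avg}a_i(1+\|v_i\|)^{k-2}x_ix_i^\top\big\|\quad\text{and}\quad\operatorname{avg}a_i(1+\|v_i\|)^k$$
are polylogarithmic. This follows from regularity in the first case, and from regularity and Lemma 4 in the second. By (5), the norms of $B$, $\hat B$ and $\operatorname{avg}a_ix_i$ are polylogarithmic too.

Using (5), Cauchy–Schwarz and (4),
$$\|B\|_F^2\le C\Lambda_2\operatorname{avg}a_i(1+\|v_i\|)^{2k-4}\lesssim(1+d^2/N)\,\tau^{2(k-3)}\le M\delta(\tau).\tag{8}$$
By Weyl's inequality, $\hat B$ has at most $4\ell^2\|B\|_F^2$ eigenvalues of absolute value above $1/\ell$. Hence $\operatorname{rank}\Pi\le Md^{-c}$.

**Step 2: some round has small moments.** The update gives $\Delta^+=(I-\Pi)\Delta-\Pi(g-\Delta)$. By Lemma 1,
$$\|\Delta^+\|_F^2\le\|\Delta\|_F^2-\|\Pi\Delta\|_F^2+d^{-c}.\tag{9}$$
Since $Td^{-c}\to0$, this keeps $\|\Delta\|_F\le\|w\|_F+o(1)$ throughout.

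Summing (9) shows that some round has $\|\Pi\Delta\|_F^2\le C/T$. The final error exceeds the error at the start of that round by at most $o(1)$. We work in this round from now on.

The range of $\Pi$ contains the columns of $\hat w$, so $\hat w^\top\Delta=o(1)$. Splitting $\hat B$ into its large and small eigenvalues gives
$$|\Delta_c^\top\hat B\Delta_{c'}|\le C\|\hat B\|/T+C/\ell\le C/\ell.$$
The vector $\operatorname{avg}a_ix_i$ also lies in the range of $\Pi$. Thus, for every cell and all column indices,
$$\big|\operatorname{avg}a_iH_j(x_i)[\Delta_{c_1},\dots,\Delta_{c_j}]\big|\le C/\ell\qquad(1\le j\le k).\tag{10}$$
The right side is still $o(1)$ after summing over all cells.

**Step 3: a limiting biased version.** Consider the sets that restrict $(y,\text{mark},\hat w^\top x,\Delta^\top x)$ to a box, as $\hat w$ and $\Delta$ range over all matrices. They have VC dimension $O(d)$. Since $N/d\to\infty$, their clean empirical frequencies are uniformly within $o(1)$ of their probabilities, with probability $1-o(1)$. Add this to our good events.

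Put $k'=k$ for Theorem 1 and $k'=k-1$ for Theorem 3. If the conclusion fails, there is a sequence of dimensions and good outcomes with $\|\Delta\|_F\ge\rho_{k'}+\varepsilon/2$. Pass to a subsequence along which
$$\hat w^\top\hat w\to A^2,\qquad\Delta^\top\Delta\to R^\top R,$$
where $A\succeq0$ and $R\in\mathbb R^{q\times r}$ has full row rank. Since $\hat w^\top\Delta\to0$, we have $A^2+R^\top R\in\mathcal G$.

The columns of $\hat w$ and $\Delta$ span at most $2r$ dimensions. By rotation invariance and (A1), the clean empirical law of $(y,\text{mark},u,v)$ converges to the law of $(y,\text{mark},As,R^\top t)$ under $P_{(A;R)}$.

Regard an original sample of weight $\pi_i$ as deleted with probability $1-\pi_i$. By Lemmas 3 and 4, this adds only $o(N)$ deletions. The empirical couplings with $\tilde y$ are tight. Any weak limit satisfies (1), because each constraint in (1) is an upper bound on the mass of an open set. Along a further subsequence, the weighted inserted points have a vague limit of mass at most $\eta_a$. Let $Q'$ be the resulting measure of the observed triple $(y,u,v)$.

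**Step 4: the limit is blind.** Polynomials in $v$ of degree at most $k'$ are uniformly integrable when $u$ is restricted to a compact set. Without insertions, this follows from (7) and $v=w^\top x-u$. With insertions, $k$ is even and $H_k(x)[\Delta_c,\dots,\Delta_c]\ge v_c^k/2-C$. So (10) bounds the $k$-th moment of $v$ over the union of the cells by a constant.

Let $\phi(y,u)$ be continuous with compact support. Approximate it uniformly by functions that are constant on cells, and pass to the limit in (10). This gives
$$\int\phi(y,u)\ \mathbb E_\zeta\prod_{l=1}^j(v_{c_l}+\mathrm i\zeta_{c_l})\ dQ'=0\qquad(1\le j\le k'),$$
where $\zeta\sim\mathcal N(0,R^\top R)$. By induction on the degree, the conditional moments of $v$ given $(y,u)$ equal those of $\zeta$ up to degree $k'$.

In particular, $v$ lies almost everywhere in the range of $R^\top$. We may therefore define $t$ by $v=R^\top t$. Define $s=A^+u+z$, where $A^+$ is the pseudoinverse and $z$ is an independent standard Gaussian on $\ker A$.

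The resulting measure of $(s,t,y)$ is a $k'$-blind biased version of $P_{(A;R)}$. Hence $\lim\|\Delta\|_F=\|R\|_F\le\rho_{k'}$, a contradiction. ∎

### Proof of Theorem 4(i)

We first show that $\rho_k\downarrow\rho_\infty$. Take $k$-blind versions with $\|R\|_F\to\lim_k\rho_k$. Pass to a subsequence on which $q$ is constant and $(A;R)$ converges. As in Step 3, the measures have a vague limit point that is a biased version of the limiting clean law.

Every even moment of $t$ is eventually bounded along the sequence, so all the conditional moment identities pass to the limit. A Gaussian law is determined by its moments. The limit is therefore $\infty$-blind.

Choose an even $k\ge4$ with $\rho_{k-1}\le\rho_\infty+\varepsilon/2$. Then choose $\mu<1$ with $(k-2)(1-\mu)<\nu-1$, and apply Theorem 3. ∎

## D Proofs of the Lower Bounds

Let $k\le\infty$. We may assume $\rho_k>\varepsilon$. Fix a $k$-blind biased version of $P_{(A;R)}$ with $\|R\|_F>\rho_k-\varepsilon/2$, and let $Q$ be its normalization.

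Let $V$ be a uniformly random orthonormal $q$-frame in $\mathbb R^{d-r}$, and set $w=(A;VR)$. Write $x=(s,x')$ and $o=(y,s)$. Let $Q_V$ be the law of
$$\big(o,\ Vt+(I-VV^\top)z\big),\qquad(o,t)\sim Q,\quad z\sim\mathcal N(0,I_{d-r})\text{ independent}.$$
It is a normalized biased version of $P_w$. It suffices to prove the bounds on average over $V$.

Let $\mathcal I$ consist of the meta set, the vectors $V^\top x_i'$ of the meta samples, and the learner's internal randomness. Let $U$ be the span of these $x_i'$, and let $V_0$ be the projection of $V$ onto $U$. Put
$$\theta=\|V_0\|,\qquad D=(I-V_0^\top V_0)^{1/2}.$$
All of these are determined by $\mathcal I$.

**Lemma 5.** *Suppose $M=o(d)$. Then $\theta^2=O_{\mathbb P}(M/d)$. Given $\mathcal I$, we have $V=V_0+V'D$, where $V'$ is a uniform $q$-frame in $U^\perp$. Any estimate that is independent of $V'$ given $\mathcal I$ has error at least $\|R\|_F-o_{\mathbb P}(1)$.*

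*Proof.* Let $X$ have rows $x_i'$. Then $\|XV\|_F^2=O_{\mathbb P}(M)$. The restriction of $X$ to the complement of the columns of $V$ is standard Gaussian, so $XX^\top\succeq dI/4$ with high probability. Since $V_0=X^+XV$, the first claim follows.

The likelihood of the meta set depends on $V$ only through $XV$. The prior is invariant under rotations that fix $U$ pointwise. This proves the second claim.

Let $b$ be the projection of the estimate onto $U^\perp$. The squared error is at least
$$\|b-V'DR\|_F^2\ge\|DR\|_F^2-\langle b/\|b\|_F,\,V'DR\rangle^2,$$
where the last term is read as zero if $b=0$. That term has conditional expectation $O(1/d)$. ∎

### Proof of Theorem 4(ii)

For $k=\infty$, the law $Q_V$ does not depend on $V$. Let $\lambda$ be the mass of the biased version before normalization.

The adversary applies its relabeling and deletion rule independently to each sample. It then assembles $\lfloor(1-N^{-1/3})\lambda N\rfloor$ independent draws from the mixture $Q_V$. It uses retained samples for one component and insertions for the other, and it deletes the unused samples. By binomial concentration, this is possible within the budgets with probability $1-o(1)$.

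The training set is thus within $o(1)$ in total variation of one that is independent of $V$. Lemma 5 finishes the proof. ∎

### Proof of Theorem 2

Condition on $\mathcal I$, on the event $\theta^2\le\ell/L$. Fix a query $f(o,x')\in[0,1]$, and put
$$p=\mathbb E_{Q_V}f,\qquad p_0=\mathbb Ef(o,z).$$
For any constant $C_0$, we construct an answer $\bar p$ that depends only on $\mathcal I$ and $f$, and that is valid with probability $1-O(d^{-C_0})$. We may assume $C_0>\nu$.

**Step 1: Hermite terms.** Let $h_\alpha$, for $\alpha\in\mathbb N^q$, be the orthonormal Hermite polynomials. Define
$$f_\alpha(x')=\mathbb E_Q[h_\alpha(t)f(o,x')],\qquad F_\alpha(V)=\mathbb E_z[f_\alpha(z)h_\alpha(V^\top z)].$$
Then $F_0=p_0$. Blindness gives $f_\alpha=0$ for $1\le|\alpha|\le k$.

Without insertions, the law of $t$ is dominated by a constant times $\mathcal N(R\gamma,I_q)$. Cramér's inequality $|h_\alpha(t)|\le Ce^{\|t\|^2/4}$ and Cauchy–Schwarz give, in Gaussian $L^2$,
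$$\|f_\alpha\|_2\le C\quad\text{uniformly in }\alpha,\qquad\|f_\alpha\|_2\le C_\alpha\sqrt{p_0}.$$
For $j=|\alpha|$, there is a unit symmetric tensor $e_\alpha$ over $\mathbb R^q$ with $h_\alpha(V^\top z)=\langle V^{\otimes j}e_\alpha,H_j(z)\rangle/\sqrt{j!}$. Consequently
$$F_\alpha(V)=\langle A_\alpha,V^{\otimes j}e_\alpha\rangle,\qquad A_\alpha=\mathbb E[f_\alpha(z)H_j(z)]/\sqrt{j!},\qquad\|A_\alpha\|_F\le\|f_\alpha\|_2.$$

For a fixed tensor $b$, a random tensor $a$ and an independent copy $\tilde a$, we will use
$$\mathbb E\langle b,a\rangle^{2n}=\langle b^{\otimes2n},\mathbb Ea^{\otimes2n}\rangle\le\|b\|_F^{2n}\big(\mathbb E\langle a,\tilde a\rangle^{2n}\big)^{1/2}.\tag{11}$$

**Step 2: high degrees.** Let $\tilde V=V_0+\tilde V'D$ be a conditionally independent copy of $V$. Put $Z=V'^\top\tilde V'$ and $Y=\|V^\top\tilde V\|$. Since $V^\top\tilde V=I-D^2+DZD$,
$$Y\le\theta^2+\|Z\|,\qquad1-Y\ge(1-\theta^2)(1-\|Z\|).$$
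The matrix $Z$ is distributed as a $q\times q$ corner of a Haar orthogonal matrix of size $d'=d-r-M$. Its density is proportional to $\det(I-Z^\top Z)^{(d'-2q-1)/2}$ on $\|Z\|<1$. For fixed $n$, it follows that
$$\mathbb E\|Z\|^{2n}=O(d^{-n}),\qquad\mathbb E(1-\|Z\|)^{-n}=O(1).$$

By (11), $\mathbb E|F_\alpha|\le C(\mathbb EY^{2j})^{1/4}$. There are at most $(j+1)^q$ indices of degree $j$. With $n=4q+8$, the inequality $j^nY^j\le n!\,(1-Y)^{-n}$ gives
$$\sum_{|\alpha|>J}\mathbb E|F_\alpha|\le C\big(\mathbb E[Y^J(1-Y)^{-n}]\big)^{1/4}\le C_J(\theta^2+d^{-1/2})^{J/4}\le d^{-2C_0}\tag{12}$$
for a sufficiently large constant $J$.

We next verify that $p=\sum_\alpha F_\alpha(V)$ almost surely. Apply the Ornstein–Uhlenbeck operator with correlation $\vartheta<1$ to $f$ in the variable $x'$. By Mehler's formula, the mean of the smoothed query under $Q_V$ is $\sum_\alpha\vartheta^{|\alpha|}F_\alpha(V)$. By (12), this converges in $L^1(V')$ to $\sum_\alpha F_\alpha$ as $\vartheta\uparrow1$.

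The smoothed queries are bounded and converge to $f$ in measure under the law of $(o,z)$. So their means also converge to $p$ in $L^1(V')$, provided that $\mathbb E_{V'}Q_V$ is absolutely continuous with respect to that law. To check this, fix $(o,t)$.

- The projection of $x'$ onto $U$ is a nondegenerate Gaussian, since $\theta<1$.
- The squared norm of its projection onto $U^\perp$ contains an independent chi-square summand.
- After averaging over $V'$, the law of $x'$ is invariant under rotations of $U^\perp$.

These three facts show that $x'$ has a density.

**Step 3: low degrees.** Define
$$\bar p=p_0+\sum_{k<|\alpha|\le J}\langle A_\alpha,V_0^{\otimes|\alpha|}e_\alpha\rangle.$$
For $k<j\le J$, expand $V^{\otimes j}=(V_0+V'D)^{\otimes j}$. A term with $i\ge1$ factors $V'D$ is a bounded combination of expressions
$$\langle A',V'_{c_1}\otimes\dots\otimes V'_{c_i}\rangle,\qquad\|A'\|_F\le C\theta^{j-i}\sqrt{p_0},$$
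where $A'$ is determined by $\mathcal I$ and $f$. By (11), every fixed $L^{2n}$ norm of this expression is at most $C_n\|A'\|_Fd^{-i/4}$. For $i=1$, the moments of a uniform unit vector give the better bound $C_n\|A'\|_Fd^{-1/2}$.

Since $j\ge k+1$, the squares of these norms are in every case
$$\lesssim\frac{p_0}{d\,\min\{L,\sqrt d\}^{k-1}}\le\frac{p_0\,d^{-c}}N.$$
The last step is the hypothesis on $\nu$. Markov's inequality with large $n$, together with (12), shows that with probability $1-O(d^{-C_0})$,
$$|p-\bar p|\le o(1)\sqrt{p_0/N}+d^{-C_0}.\tag{13}$$

**Step 4: the answer is valid.** We can write $\bar p=\mathbb E[f(o,z)(1+\Xi)]$, where
$$\Xi=\sum_{k<|\alpha|\le J}h_\alpha(t)\,\langle V_0^{\otimes|\alpha|}e_\alpha,H_{|\alpha|}(z)\rangle/\sqrt{|\alpha|!}.$$
This variable has mean zero, and each of its fixed $L^n$ norms is $O(\theta)$. Hence
$$\bar p\ge p_0/2-\mathbb E\big[|\Xi|\mathbf 1\{|\Xi|>1/2\}\big]\ge p_0/2-d^{-C_0}.$$
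Substituting $p_0\le2p+2|p-\bar p|+2d^{-C_0}$ into (13) gives
$$|p-\bar p|\le o(1)\big(\sqrt{p/N}+1/N\big).$$
The query $1-f$ has answer $1-\bar p$, so the same bound holds with $1-p$ in place of $p$ on the right. Together these bounds make $\bar p$ a valid $\mathrm{VSTAT}(N)$ answer. All the estimates are uniform in $f$.

Let the oracle return $\bar p$ whenever it is valid, and $p$ otherwise. The run in which every answer is $\bar p$ is determined by $\mathcal I$. For large $C_0$, a union bound over its $d^{O(1)}$ queries shows that it agrees with the actual run with probability $1-o(1)$. By Lemma 5, its output has error at least $\|R\|_F-o_{\mathbb P}(1)$. Since $\|R\|_F>\rho_k-\varepsilon/2$, the theorem follows. ∎
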